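\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cl}{cl}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Kb}{\mathbb{K}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Tc}{\mathcal{T}}

\title{Exact Inverse Filtering in Polynomial Time for Positive,
Invertible Hidden Markov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An outsider sees the exact posteriors of a hidden Markov model filter, but
neither its parameters nor the observations that drive it. We show that this
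inverse filtering problem is solvable in polynomial time for every filter with
a positive invertible transition matrix and a positive observation matrix of
full column rank. The observations need only be independent given the true
state path, with every symbol having probability at least a known $\beta>0$.
For $X$ states and $Y$ symbols, linear algebra on
$O(\beta^{-2}X^4(YX^4+\log(1/\delta)))$ consecutive posteriors returns, with
probability $1-\delta$, every observation up to the naming of the symbols. It
also returns the parameters whenever they are identifiable at all. No
genericity, conditioning or mixing constant enters the bound. A variant based
on linear programming handles alphabets of any size, given lower bounds on the
transition probabilities and on the separation of the likelihood ratios; these
enter only through logarithms. A key step is of independent interest: an
$n$-dimensional switched linear system with invertible modes, drawn
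independently with probabilities at least $\beta$, spans its reachable
subspace in expected time $O(n^4/\beta)$. We also show that some filters
require order $X^2/\beta$ posteriors even when the observations are revealed.
\end{abstract}

\begin{IEEEkeywords}
inverse filtering, hidden Markov models, nullspace clustering, persistence of
excitation, counter-adversarial systems
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{} hidden Markov model (HMM) with $X$ states and $Y$ symbols
is specified by a row-stochastic transition matrix $P\in\Rb^{X\times X}$ and a
row-stochastic observation matrix $B=[b_1\ \cdots\ b_Y]\in\Rb^{X\times Y}$.
Starting from a prior $\pi_0$, its filter responds to an observation $y_k$ by
computing the posterior
\begin{equation}
\pi_k=T(\pi_{k-1},y_k)=\frac{M_{y_k}\pi_{k-1}}{\ones^TM_{y_k}\pi_{k-1}},
\label{eq:filter}
\end{equation}
where $M_y=\diag(b_y)P^T$. Mattila, Rojas, Krishnamurthy and Wahlberg
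\cite{source} asked whether this computation can be undone:
\begin{quote}
\emph{From $\pi_0,\dots,\pi_N$ alone, find $P$, $B$ and $y_1,\dots,y_N$.}
\end{quote}
Their motivation was an autonomous adversary whose actions disclose its
beliefs. Inverting its filter exposes its model of its target, its private
measurements and, through these, the quality of its sensor.

It is shown in \cite{source} that the parameters are unique if one has, for
each symbol, $X+1$ updates that are known to come from that symbol and that
start from posteriors in general position. For the actual problem, in which
the symbols are hidden, a convex relaxation followed by $k$-means clustering
is proposed. It performs well in simulations but carries no guarantee.

Two obstacles stand between these results and a solution. The first is
computational: there are $Y^N$ ways of assigning symbols to updates. The
second concerns the data: the posteriors form one dependent trajectory that
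the observer cannot choose, and it could stay in a degenerate position for a
very long time. This paper removes both obstacles, for all filters that
satisfy the assumptions of \cite{source}.

\subsection{Main Results and Outline}

Throughout, $P$ and $B$ are positive and $P$ is invertible. Given the true
state path, the observations are independent and every symbol has probability
at least $\beta$. The filter may be mismatched to the system it observes.
\begin{itemize}
\item If $B$ has full column rank, a deterministic algorithm recovers from
exact posteriors all the observations and, whenever they are identifiable, $P$
and $B$, up to the naming of the symbols (Theorem~\ref{thm:main}). For success
probability $1-\delta$, the numbers of posteriors and of arithmetic operations
are polynomial in $X$, $1/\beta$ and $\log(1/\delta)$ alone.

\item Independent random switching excites every switched linear system with
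invertible modes in polynomial time, uniformly in its matrices
(Theorem~\ref{thm:excite}). This removes the need to assume that the data are
in general position.

\item For $B$ of full column rank, quadratic relations between the posteriors
and their entrywise \emph{reciprocals} sort all but a bounded number of
updates by symbol (Theorem~\ref{thm:algebraic}).

\item A quasi-convex minimax fit does the same for alphabets of any size with
separated likelihood ratios, and tolerates relative errors proportional to the
separation (Theorem~\ref{thm:minimax}). This extends Theorem~\ref{thm:main}
to $Y>X$, with the columns of $B$ recovered up to scale.

\item Some identifiable filters require order $X^2/\beta$ posteriors, even if
the observations are revealed (Proposition~\ref{prop:lower}).
\end{itemize}

Section~\ref{sec:prelim} states the assumptions and the main theorem, and
Section~\ref{sec:method} develops the algorithm. Section~\ref{sec:caa} applies
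it to remote sensor calibration, and Section~\ref{sec:example} gives the lower
bound. The proofs are collected in the appendices.

\subsection{Related Work}

Inverse filtering for HMMs began with \cite{mattila17}, where $P$ is known and
each update therefore reveals its likelihood vector. The closest work is
\cite{source}, from which we take the problem, the linear form of the filter
update and the normalization of the recovered matrices. Another line of work
estimates an adversary's beliefs or sensor from noisy actions
\cite{kr19,smoother}; see \cite{singh} for nonlinear models and a review. We
know of no earlier polynomial-time guarantee for the case in which both $P$
and the observations are unknown.

In \cite{source}, the assignment of symbols is abstracted as \emph{nullspace
clustering}: find $Y$ vectors such that each of $N$ given matrices annihilates
one of them. For $1\times3$ matrices, this is essentially the NP-hard problem
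of meeting $N$ lines in the plane with $Y$ points \cite{megiddo}. Algebraic
methods for switched systems \cite{vidal} use polynomials of degree $Y$, at
exponential cost when $X$ and $Y$ grow together. Our method exploits the fact
that Bayes' rule acts diagonally, and needs only degree two in each argument.
Its analysis charges every discarded sample to the growth of a span, a device
familiar from online learning \cite{kwik}. Our minimax fit is related to
$\ell_\infty$ criteria in blind equalization \cite{vembu} and in multiple-view
geometry \cite{kahl}.

Petreczky and Bako \cite{pb} showed that switched systems with invertible
modes admit persistently exciting inputs. The existence of short matrix
products that leave a given subvariety is also known \cite{emo}. Waiting for
a particular product of length $n$ to occur at random, however, takes time of
order $\beta^{-n}$. To obtain a polynomial bound, we adapt the evolving sets
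of Morris and Peres \cite{mp}, which are related to the method of \cite{ls},
with subspaces in place of sets and dimension in place of volume.

\section{Preliminaries and Problem Formulation}
\label{sec:prelim}

\subsection{Notation}

We write $\ones$ for the all-ones vector, $e_i$ for a standard basis vector
and $^\dagger$ for the pseudo-inverse. Entrywise multiplication and division
are $\odot$ and $\oslash$, and $\propto$ means equality up to a positive
factor. Inequalities between vectors or matrices are entrywise. The letter $C$
denotes absolute constants. We take $X,Y\ge2$ and $0<\delta\le1/2$.

\subsection{The Filter and Its Observations}

The parameters $P$, $B$ and $\pi_0$ are those used by the filter
\eqref{eq:filter}. They need not describe how the observations are generated.

\begin{assumption}[Filter]
\label{as:filter}
$P$ and $B$ are entrywise positive, $P$ is invertible, and no two columns of
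$B$ are parallel.
\end{assumption}

Parallel columns produce identical updates, so the corresponding symbols could
never be told apart.

\begin{assumption}[Observations]
\label{as:obs}
Conditionally on the true state path $x$, the observations $y_1,y_2,\dots$ are
independent, and $\Pr[y_k=y\mid x]\ge\beta$ for all $k$ and $y$. The bound
$\beta>0$ is known.
\end{assumption}

This holds if the observations come from any HMM whose observation
probabilities are at least $\beta$. The path $x$ need not be observed,
stationary or Markov.

We distinguish two cases. In the \emph{full-rank case}, $B$ has full column
rank. The conditions on the filter are then exactly those of \cite{source}. In
the \emph{general case}, $Y$ is arbitrary, and we are given
$\epsilon\in(0,1/2]$ and $\gamma\in(0,1]$ such that
\begin{equation}
P\ge\epsilon,\qquad
\max_{i<X}|\lambda_i(y)-\lambda_i(y')|\ge\gamma\quad(y\ne y'),
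\label{eq:sep}
\end{equation}
where $\lambda_i(y)=\log([b_y]_i/[b_y]_X)$. Such numbers exist under
Assumption~\ref{as:filter}. They enter the sample size only through
\begin{equation}
h=1+\log\big(\gamma^{-1}\log(1/\epsilon)\big).
\end{equation}
If the entries of $P$ and $B$ are $L$-bit rationals, one can take $h=O(L)$.

\subsection{Identifiability and the Main Result}

The \emph{reachable subspace} of the filter is
\begin{equation}
\Rc=\spn\{M_{y_k}\cdots M_{y_1}\pi_0:\ k\ge0,\ y_1,\dots,y_k\}.
\end{equation}
It contains every posterior that can occur. There are two elementary limits on
what any method can achieve.

\begin{proposition}
\label{prop:limits}
Let Assumption~\ref{as:filter} hold. If $\Rc\ne\Rb^X$, then $P$ can be changed
without changing the posteriors of any observation sequence. If $B$ lacks full
column rank, the same is true of the scales of its columns. In both cases,
Assumption~\ref{as:filter} is preserved.
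\end{proposition}

Our main result is that these are the only obstructions, even for an observer
who has a single trajectory, no access to the observations and polynomial
time.

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{as:filter} and~\ref{as:obs} hold. In the full-rank case
and the general case, respectively, suppose that
\begin{align}
N&\ge C\beta^{-2}X^4\big(YX^4+\log(1/\delta)\big),\label{eq:N1}\\
N&\ge C\beta^{-2}X^5\big(Xh+\log(1/\delta)\big).\label{eq:N2}
\end{align}
Given the exact posteriors $\pi_0,\dots,\pi_N$, Algorithm~\ref{alg:main} does
the following with probability at least $1-\delta$, up to one permutation of
the alphabet.
\begin{enumerate}
\item It returns $y_1,\dots,y_N$ and decides whether $\Rc=\Rb^X$.
\item If $\Rc=\Rb^X$, it returns $P$ and the direction of every $b_y$. If $B$
also has full column rank, it returns $B$.
\end{enumerate}
The algorithm is deterministic. In the full-rank case, it uses a number of
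arithmetic operations and comparisons that is polynomial in $X$ and $N$. In
both cases, it runs in polynomial time on rational input.
\end{theorem}

The bound \eqref{eq:N1} does not depend on the entries of $P$, $B$ or $\pi_0$.
For instance, $P$ may be arbitrarily close to a singular matrix or to the
identity, and the columns of $B$ may be almost parallel.

\section{Inverse Filtering by Exploiting the Structure of Bayes' Rule}
\label{sec:method}

We first show that the updates belonging to a single symbol, within a block of
polynomial length, determine the corresponding matrix $M_y$ on $\Rc$ up to
scale. We then give two ways of finding such updates, and combine the pieces.

\subsection{Special Case: The Observations Are Known}

We need a slight generalization of linear span. Let $\Omega$ be a set, $\Kb$ a
field, and $\phi:\Omega\to\Kb^n\setminus\{0\}$ a map. The \emph{rank} and the
\emph{closure} of $S\subseteq\Omega$ are
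\begin{align*}
\rho(S)&=\dim\spn\phi(S),\\
\cl(S)&=\{v\in\Omega:\phi(v)\in\spn\phi(S)\}.
\end{align*}
A set that equals its closure is called a \emph{flat}.

\begin{theorem}
\label{thm:excite}
Let $g_1,\dots,g_Y$ be bijections of $\Omega$ that preserve $\rho$. Fix
$v_0\in\Omega$ and let $v_k=g_{y_k}v_{k-1}$, where the $y_k$ are independent
and $\Pr[y_k=y]\ge\beta$ for all $k$ and $y$. Fix a symbol $a$, and let $\tau$
be the first time $t$ at which
\[
\cl\{v_{k-1}:\ 1\le k\le t,\ y_k=a\}
\]
contains $v_0$ and every point reachable from it. Then
$\Eb\,\tau\le6n^4/\beta$.
\end{theorem}

If $\phi$ is the identity on $\Kb^n\setminus\{0\}$ and the $g_y$ are
invertible matrices, the theorem bounds the time that a randomly switched
linear system needs to span its reachable subspace.

Spanning is not enough for the filter, because \eqref{eq:filter} shows
$M_y\pi$ only up to scale. A suitable $\phi$ with $n=2X$ takes care of this.
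Put $D=\lceil768X^4/\beta\rceil$, and call $\{k_0,\dots,k_0+D\}$ a
\emph{block}. For a set $\Tc$ of times, consider the linear system
\begin{equation}
(\pi_k\ones^T-I)G\pi_{k-1}=0\ \ (k\in\Tc),\qquad\ones^TG\pi_0=1
\label{eq:linear}
\end{equation}
in the unknown $G\in\Rb^{X\times X}$.

\begin{lemma}
\label{lem:block}
Let Assumptions~\ref{as:filter} and~\ref{as:obs} hold. Fix a block starting at
$k_0\ge1$, let $a=y_{k_0}$, and let $\Tc$ consist of the times $k$ in the
block with $y_k=a$. Conditionally on $x$ and $y_1,\dots,y_{k_0}$, the
following holds with probability at least $7/8$. The vectors $\pi_{k-1}$,
$k\in\Tc$, span $\Rc$, and $G$ solves \eqref{eq:linear} if and only if it
agrees on $\Rc$ with $M_a/(\ones^TM_a\pi_0)$.
\end{lemma}

We call such a block \emph{exciting}. It remains to find $\Tc$ without seeing
the observations, and for this we can afford some mistakes. Say that a
relation $\sim$ on $\{1,\dots,N\}$ has \emph{at most $m$ faults} if there is a
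set $E$ of at most $m$ times such that
\begin{equation}
k\sim l\iff y_k=y_l\qquad\text{for all }k,l\notin E.
\label{eq:faults}
\end{equation}
The next two subsections construct such relations, with $m$ independent of
$N$.

\subsection{Clustering via Reciprocal Posteriors}
\label{sec:reciprocal}

Bayes' rule can be rearranged as
\begin{equation}
(P^T\pi_{k-1})\odot(\ones\oslash\pi_k)\propto\ones\oslash b_{y_k}.
\label{eq:reciprocal}
\end{equation}
Thus a \emph{single} unknown bilinear map sends all the pairs
$(\pi_{k-1},\ones\oslash\pi_k)$ to only $Y$ rays. We can use this without
finding the map.

Let $q(v)=vv^T$, and let $\mathbb{S}$ be the space of symmetric $X\times X$
matrices. From the data, form
\[
t_k=q(\pi_{k-1})\otimes q(\ones\oslash\pi_k)\in\mathbb{S}\otimes\mathbb{S}.
\]
For a set of times $\Tc$ and $k\in\Tc$, let
$U_k=\spn\{t_l:l\in\Tc,\ l<k\}$. The \emph{signature} of $k$ is the subspace
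\begin{equation}
\Sigma_k=\{W\in\mathbb{S}:\ q(\pi_{k-1})\otimes(W\oslash q(\pi_k))\in U_k\},
\label{eq:signature}
\end{equation}
which can be computed by Gaussian elimination. For a set of symbols $S$ and
$a\in S$, define its ideal counterpart
\[
\Sigma(S,a)=\spn\{q(b_a\oslash b_y):y\in S\}.
\]
Changing $a$ only multiplies this space entrywise by a positive matrix, so its
dimension does not depend on $a$.

\begin{lemma}
\label{lem:signature}
Let Assumption~\ref{as:filter} hold, and suppose that $y_l\in S$ for all
$l\in\Tc$. Then $\Sigma_k\subseteq\Sigma(S,y_k)$ for every $k\in\Tc$. Equality
holds if and only if
\begin{equation}
q(\pi_{k-1})\otimes q\big(\ones\oslash T(\pi_{k-1},y)\big)\in U_k
\quad\text{for all }y\in S.
\label{eq:ready}
\end{equation}
\end{lemma}

A signature of full dimension therefore depends only on the hidden symbol. The
next lemma shows that it is not the same for all symbols.

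\begin{lemma}
\label{lem:split}
If $|S|\ge2$ and the positive vectors $b_y$, $y\in S$, are linearly
independent, then the spaces $\Sigma(S,a)$, $a\in S$, are not all equal.
\end{lemma}

This leads to the following recursive procedure, $\textsc{Split}(\Tc)$.
Compute the signatures of the times in $\Tc$. Discard the times whose
signatures are not of the largest dimension found, and group the others by
equality of signatures. If there is only one group, output it as a cluster.
Otherwise, call \textsc{Split} on each group. We start from
$\Tc=\{1,\dots,N\}$ and write $k\sim l$ if $k$ and $l$ end in the same cluster.

\begin{theorem}
\label{thm:algebraic}
Let Assumptions~\ref{as:filter} and~\ref{as:obs} hold, and let $B$ have full
column rank. Put $m=\lceil2\beta^{-1}(2YX^4+\log(2/\delta))\rceil$. If
$N\ge2m$, then with probability at least $1-\delta$ the relation produced by
\textsc{Split} has at most $m$ faults.
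\end{theorem}

\subsection{Clustering via a Minimax Fit}
\label{sec:minimax}

In the general case, we look for the dynamics under which the evidence
received by the filter varies least. The method also works with approximate
posteriors $\tilde\pi_k$ that satisfy
\begin{equation}
e^{-\eta}\pi_k\le\tilde\pi_k\le e^{\eta}\pi_k,\qquad\eta=\gamma/100.
\label{eq:noise}
\end{equation}
Every column of $P$ lies in the cone
$\mathcal{C}=\{u\in\Rb^X:[u]_j\ge\epsilon[u]_l\text{ for all }j,l\}$. For each
$i<X$, put $r_k=[\tilde\pi_k]_i/[\tilde\pi_k]_X$ and solve
\begin{align}
\min_{\kappa,u,v}\quad&\kappa\notag\\
\text{s.t.}\quad&u^T\tilde\pi_{k-1}\le r_k\,v^T\tilde\pi_{k-1}
\le\kappa\,u^T\tilde\pi_{k-1},\quad 1\le k\le N,\notag\\
&u,v\in\mathcal{C},\quad\ones^Tv=1.
\label{eq:minimax}
\end{align}
For fixed $\kappa$ the constraints are linear, and the optimum lies between
$1$ and $\max_kr_k/\min_kr_k$. Bisection therefore finds a feasible point
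whose value is within a factor $e^\eta$ of the optimum. Define its residuals
\begin{equation}
s_k^i=\log\frac{r_k\,v^T\tilde\pi_{k-1}}{u^T\tilde\pi_{k-1}},
\label{eq:residual}
\end{equation}
and write $k\sim l$ if $|s_k^i-s_l^i|\le\gamma/2$ for all $i<X$.

\begin{theorem}
\label{thm:minimax}
Let Assumptions~\ref{as:filter} and~\ref{as:obs} and condition \eqref{eq:sep}
hold. With probability at least $1-\delta$, for every $N$ and all data
satisfying \eqref{eq:noise}, this relation has at most
$m=C\beta^{-1}X(Xh+\log(1/\delta))$ faults.
\end{theorem}

The idea is that the true model already uses the whole permitted range of
residuals. The error of an optimal fit must then be essentially nonpositive at
the updates with the largest likelihood ratio, and essentially nonnegative at
those with the smallest. Either kind of update can follow any posterior, so
the error is almost always near zero.

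\subsection{Summary of the Algorithm}

Algorithm~\ref{alg:main} lets each block propose a complete solution. A block
that is exciting and contains no fault proposes the correct one. Under
\eqref{eq:N1} or \eqref{eq:N2}, such blocks form a majority with high
probability.

\begin{algorithm}[t]
\caption{Exact Inverse Filtering}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\pi_0,\dots,\pi_N$ and $\beta$; in the general case also
$\epsilon,\gamma$
\STATE Compute $\sim$ as in Section~\ref{sec:reciprocal} (full-rank case) or
Section~\ref{sec:minimax} (general case).
\STATE Declare $\Rc=\Rb^X$ if and only if $\pi_0,\dots,\pi_N$ span $\Rb^X$.
\FOR{each of the first $\lfloor N/(D+1)\rfloor$ consecutive disjoint blocks}
\STATE Let $k_0$ be its first time. Solve \eqref{eq:linear} for $G$, with
$\Tc$ the set of times $k\sim k_0$ in the block.
\STATE Propose the partition of $\{1,\dots,N\}$ by the direction of
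$\pi_k\oslash(G\pi_{k-1})$.
\STATE If $\Rc=\Rb^X$, also propose $P=G^T\diag(G^{-T}\ones)$.
\STATE Propose nothing if one of these operations is undefined.
\ENDFOR
\STATE Output the most frequent proposal.
\STATE If $\Rc=\Rb^X$, output a matrix $\bar B$ with one column
$\pi_k\oslash(P^T\pi_{k-1})$ for each class of the partition. If it has full
column rank, output $B=\bar B\diag(\bar B^\dagger\ones)$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
In the full-rank case, the proof of Theorem~\ref{thm:main} uses positivity of
$P$ only to make the posteriors positive and to apply the Perron--Frobenius
theorem. It therefore remains valid if $P$ is primitive and invertible and
$\pi_0>0$. This covers the five-state random walk simulated in \cite{source},
for any positive prior.
\end{remark}

\section{Application to Counter-Adversarial Autonomous Systems}
\label{sec:caa}

An adversary measures our state $x_k\in\{1,\dots,X\}$ through an unknown
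sensor $B^\star\ge\beta$. Given our path, its observations are independent,
with $\Pr[y_k=y\mid x]=[B^\star]_{x_k,y}$. It runs the filter
\eqref{eq:filter} with its own estimates $P$ and $B$, which are also unknown
to us. We know our path, see its actions $u_0,\dots,u_N$, and wish to estimate
$B^\star$.

We adopt the decision model of \cite{source}. The action $u_k$ is an
unconstrained minimizer of $\sum_i[\pi_k]_i\,c(i,u)$, where the cost $c$ is
known, convex and differentiable in $u$. The matrix in the first-order
condition
\[
\begin{bmatrix}\nabla c(1,u_k)&\cdots&\nabla c(X,u_k)\\1&\cdots&1\end{bmatrix}
\pi_k=\begin{bmatrix}0\\1\end{bmatrix}
\]
is assumed to have full column rank, so that this equation determines $\pi_k$
\cite[Theorem~5]{source}.

\begin{corollary}
\label{cor:caa}
In this setting, let the adversary's filter satisfy
Assumption~\ref{as:filter}, and let $N$ be as in Theorem~\ref{thm:main}. Let
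$n_i$ be the number of times $1\le k\le N$ with $x_k=i$, and let
$[\check B]_{iy}$ be the fraction of them to which Algorithm~\ref{alg:main}
assigns the symbol $y$. With probability at least $1-2\delta$, after a
permutation of the symbols,
\[
\big|[\check B]_{iy}-[B^\star]_{iy}\big|\le\sqrt{\frac{\log(2XY/\delta)}{2n_i}}
\]
for all $y$ and all $i$ with $n_i>0$.
\end{corollary}

Indeed, by Theorem~\ref{thm:main}, with probability at least $1-\delta$ the
matrix $\check B$ equals the empirical frequency matrix of the adversary's
actual measurements. Hoeffding's inequality, applied to that matrix
conditionally on $x$, gives the bound.

The corollary does not require $\Rc=\Rb^X$. An adversary whose filter
parameters cannot be identified still discloses all of its measurements.

\section{An Example with Slow Excitation}
\label{sec:example}

Counting equations suggests that about $X$ updates per symbol should be
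enough. In the worst case this is false.

Let $X=4r$ with $r\ge2$. Label the states $(i,\sigma)$ with $1\le i\le2r$ and
$\sigma=\pm1$, and use the symbols $y\in\{-1,0,1\}$. Let $Q$ be a positive
invertible stochastic matrix of size $2r$, and put $Z_i=i+1+1/i$. For small
$c>0$, define
\begin{align}
[P]_{(i,\sigma),(j,\sigma')}
&=\tfrac12\big([Q]_{ij}+c\,\sigma\sigma'Z_i[I]_{ij}\big),\notag\\
[B]_{(i,\sigma),y}&=i^y/Z_i.
\label{eq:example}
\end{align}
Let $\pi_0$ be uniform on the states with $\sigma=1$. Drive this filter with
independent observations that equal $-1,0,1$ with probabilities
$\beta,1-2\beta,\beta$, where $\beta\le1/3$.

\begin{proposition}
\label{prop:lower}
The filter \eqref{eq:example} satisfies Assumption~\ref{as:filter}, its matrix
$B$ has full column rank, and $\Rc=\Rb^X$. There is a second filter with these
properties, differing only in $P$, for which the following holds. If
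$N\le X^2/(128\beta)$, every estimator of $P$ errs with probability at least
$3/8$ on one of the two filters, even if it is given $B$, all the posteriors
and all the observations.
\end{proposition}

\section{Conclusions and Future Work}

For positive HMM filters with invertible transition matrices, driven by
observations as in Assumption~\ref{as:obs}, inverse filtering from exact
posteriors is a polynomial-time problem. If the observation matrix has full
column rank, the guarantee is uniform over all filters. For other observation
matrices with nonparallel columns, it depends logarithmically on the known
bounds in \eqref{eq:sep}.

The exponents in Theorem~\ref{thm:main} are large, and we have not evaluated
the algorithms numerically. With known observations, the worst-case sample
size lies between orders $X^2/\beta$ and $X^4/\beta$. It is open where in this
range it lies, and how much hiding the observations adds to it. Finally,
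Theorem~\ref{thm:minimax} makes the clustering step robust to errors in the
posteriors, but we have not analyzed the effect of such errors on the
recovered parameters.

\appendices

\section{Proof of Proposition~\ref{prop:limits}}

If $f\ne0$ is orthogonal to $\Rc$, put
\begin{equation}
\tilde P^T=P^T+t\,(e_1-e_2)f^T.
\label{eq:perturb}
\end{equation}
For small $t\ne0$, the matrix $\tilde P$ is positive, stochastic and
invertible. Since $\tilde P^T=P^T$ on $\Rc$, the two filters produce the same
posteriors.

If $B\alpha=0$ with $\alpha\ne0$, then $B\diag(\ones+t\alpha)$ is positive and
stochastic for small $t$. The update \eqref{eq:filter} does not depend on the
scales of the columns. \qed

\section{Proof of Theorem~\ref{thm:excite}}

We use the following facts, which are immediate from the definitions.
Intersections of flats are flats. Nested flats of equal rank are equal. The
maps $g_y$ and their inverses commute with $\cl$. For flats $A$ and $A'$,
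\begin{equation}
\rho(A\cap A')+\rho(\cl(A\cup A'))\le\rho(A)+\rho(A').
\label{eq:submodular}
\end{equation}

For a flat $F$, let $F^\circ$ consist of the points of $F$ whose images under
all compositions of the $g_y$ stay in $F$. It is an intersection of flats, and
hence a flat. We have $g_yF^\circ\subseteq F^\circ$, so equality of ranks
gives
\begin{equation}
g_yF^\circ=F^\circ\quad\text{for all }y.
\label{eq:invariant}
\end{equation}
Put $H=n\lceil2n^2/\beta\rceil\le3n^3/\beta$. Say that a trajectory
\emph{survives} step $k$ if $y_k\ne a$ or $v_{k-1}\in F$.

\begin{lemma}
\label{lem:escape}
A trajectory started outside $F^\circ$ survives steps $1,\dots,H$ with
probability at most $1/2$.
\end{lemma}

\begin{proof}
The hypothesis implies $F\ne\Omega$, so $\rho(F)\le n-1$. Let $\mu_k$ be the
law of $y_k$. For a flat $U$, define
\[
\psi_a(U)=F\cap g_a^{-1}U,\qquad\psi_y(U)=g_y^{-1}U\quad(y\ne a).
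\]

\emph{Step 1. An evolving flat.} We construct random flats
$U_0=\Omega,U_1,\dots,U_H$, working backwards in time. Given $U_s$, start from
the law of $\psi_y(U_s)$ with $y\sim\mu_{H-s}$. If all the $\psi_y(U_s)$
coincide, let $U_{s+1}$ be their common value. Otherwise, take the first pair
of symbols for which $A=\psi_y(U_s)$ and $A'=\psi_{y'}(U_s)$ differ. Remove
mass $\beta$ from each of $A$ and $A'$, put mass $\beta$ on each of
$A\cap A'$ and $\cl(A\cup A')$, and draw $U_{s+1}$ from the resulting law.

This modification does not lower the probability of containing any given
point. Hence
\[
\Pr[v\in U_{s+1}]\ge\sum_y\mu_{H-s}(y)\Pr[v\in\psi_y(U_s)].
\]
Now $v\in\psi_y(U)$ means that $v$ survives a step with symbol $y$ and lands
in $U$. By induction, $\Pr[v\in U_s]$ is at least the probability of surviving
the last $s$ steps from $v$.

By \eqref{eq:invariant}, every $U_s$ contains $F^\circ$, and $F^\circ$ is
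absorbing. Put $d_s=\rho(U_s)-\rho(F^\circ)\in\{0,\dots,n\}$. If $U_H$
contains a point outside $F^\circ$, then $d_H>0$. It therefore suffices to
show that $\Pr[d_H>0]\le1/2$.

\emph{Step 2. Few steps are active.} Since $\rho(\psi_y(U))\le\rho(U)$,
inequality \eqref{eq:submodular} makes $d_s$ a supermartingale. Call step $s$
\emph{idle} if all the $\psi_y(U_s)$ coincide and have rank $\rho(U_s)$. Call
it \emph{active} otherwise.

At an active step, $d_{s+1}\le d_s-1$ with conditional probability at least
$\beta$. Indeed, either the common value has smaller rank, or $A\ne A'$ and
$\rho(A\cap A')<\max\{\rho(A),\rho(A')\}\le\rho(U_s)$. The function
$f(d)=d(2n-d)$ maps $[0,n]$ to $[0,n^2]$ and satisfies
\[
f(d')-f(d)=2(n-d)(d'-d)-(d'-d)^2.
\]
So $f(d_s)$ is unchanged at idle steps, and its conditional expectation falls
by at least $\beta$ at active steps. The expected number of active steps is
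therefore at most $n^2/\beta$.

\emph{Step 3. Idle runs are short.} Suppose that $d_s>0$ and that steps
$s,\dots,s+n-1$ are idle. At an idle step $l$, the flat $\psi_a(U_l)$ has the
same rank as $g_a^{-1}U_l$, so the two are equal. Hence
$g_y^{-1}U_l=U_{l+1}\subseteq F$ for all $y$. The increasing flats
\[
V_j=\cl(U_{s+1}\cup\dots\cup U_{s+j})\subseteq F,\qquad1\le j\le n,
\]
have ranks between $1$ and $n-1$. Thus $n\ge2$ and $V_j=V_{j+1}$ for some
$j<n$. For every $y$, we then have $g_y^{-1}V_j\subseteq V_{j+1}=V_j$, and
equality of ranks gives $g_yV_j=V_j$. It follows that $V_j\subseteq F^\circ$
and $d_{s+1}=0$. This contradicts $d_{s+1}=d_s>0$.

So $d_H>0$ requires at least $H/n\ge2n^2/\beta$ active steps. Step 2 and
Markov's inequality complete the proof.
\end{proof}

To prove the theorem, divide time into epochs of length $H$. At the start of
an epoch, let $F$ be the closure of the points $v_{k-1}$ with $y_k=a$
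collected so far. If $\tau$ has not yet occurred, then $v_0\notin F^\circ$. By
\eqref{eq:invariant}, the current point is also outside $F^\circ$. The symbols
of the epoch are independent of the past, so by Lemma~\ref{lem:escape} the
rank of the collected points increases with conditional probability at least
$1/2$. This can happen at most $n$ times. Hence
$\Eb\,\tau\le2nH\le6n^4/\beta$. \qed

\section{Proof of Lemma~\ref{lem:block}}

Here and in the remaining proofs we condition on $x$, so that the observations
are independent.

\emph{Step 1. A rank function that detects eigenvectors.} Let
$\Omega=\Rb^X\setminus\{0\}$. Let $\Kb=\Rb(\xi,\zeta)$ be the field of
rational functions in two vectors $\xi,\zeta$ of $X$ indeterminates each. Put
\[
\phi(v)=\begin{bmatrix}(\xi^Tv)\,v\\(\zeta^Tv)\,v\end{bmatrix}\in\Kb^{2X}.
\]
This construction is modeled on the Dilworth truncation in matroid theory
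\cite{lovasz}.

Let $M$ be real and invertible, and let $\theta$ be the automorphism of $\Kb$
given by $\xi\mapsto M^T\xi$ and $\zeta\mapsto M^T\zeta$. Then
$\phi(Mv)=(M\oplus M)\,\theta(\phi(v))$. Both operations preserve linear
independence, so $M$ preserves $\rho$.

For a real $X\times X$ matrix $\Lambda$, we have
\[
\begin{bmatrix}\zeta^T\Lambda&-\xi^T\Lambda\end{bmatrix}\phi(v)
=\xi^T\big(v(\Lambda v)^T-(\Lambda v)v^T\big)\zeta.
\]
This vanishes in $\Kb$ exactly when $v$ is an eigenvector of $\Lambda$. So the
real eigenvectors of $\Lambda$ form a flat.

Apply Theorem~\ref{thm:excite} with $g_y=M_y$, $v_0=\pi_{k_0}$ and $n=2X$.
Then $\Eb\,\tau\le96X^4/\beta$, so $\tau\le D$ with probability at least
$7/8$. We work on this event.

\emph{Step 2. Rigidity.} Suppose that every $\pi_{k-1}$ with $k\in\Tc$ is an
eigenvector of $\Lambda$. We claim that $\Lambda$ acts as a scalar on $\Rc$.

By Step 1, the set $O$ of all vectors $M_{w_j}\cdots M_{w_1}\pi_{k_0}$, with
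$j\ge0$, consists of eigenvectors of $\Lambda$. Its span is invariant under
the $M_y$, and hence under their inverses. It therefore contains $\pi_0$ and
equals $\Rc$.

For $v\in O$, the normalized vectors $M_1^jv$ converge to the Perron vector
of the positive matrix $M_1$. The eigenspaces of $\Lambda$ are finitely many
closed sets that meet only at zero. So the Perron vector lies in exactly one
of them, say $V$, and $M_1^jv\in V$ for all $j$ beyond some $j_0$. The span of
$\{M_1^jv:j\ge j_0\}$ is invariant under $M_1$ and hence under $M_1^{-1}$.
Thus $v\in V$. Since $V$ does not depend on $v$, we obtain $\Rc\subseteq V$,
as claimed.

\emph{Step 3. Conclusion.} Let $f$ be orthogonal to all $\pi_{k-1}$ with
$k\in\Tc$. By Step 2, $\Lambda=e_1f^T$ is a scalar on $\Rc$. It annihilates
$\pi_{k_0-1}$, so the scalar is zero and $f$ is orthogonal to $\Rc$. This
proves the spanning statement.

For $k\in\Tc$, the homogeneous equation in \eqref{eq:linear} says that
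$G\pi_{k-1}$ is a multiple of $M_a\pi_{k-1}$. Equivalently, $\pi_{k-1}$ is an
eigenvector of $M_a^{-1}G$. By Step 2, $G$ is a multiple of $M_a$ on $\Rc$,
and the condition $\ones^TG\pi_0=1$ fixes the multiple. The converse is
immediate. \qed

\section{Proofs of Lemmas~\ref{lem:signature} and~\ref{lem:split}}

\begin{proof}[Proof of Lemma~\ref{lem:signature}]
Define a linear map $\Phi:\mathbb{S}\otimes\mathbb{S}\to\mathbb{S}$ by
$\Phi(A\otimes W)=(P^TAP)\odot W$. By \eqref{eq:reciprocal},
$\Phi(t_l)\propto q(\ones\oslash b_{y_l})$. Therefore
\[
\Phi(U_k)\subseteq\spn\{q(\ones\oslash b_y):y\in S\}.
\]
Again by \eqref{eq:reciprocal},
\[
\Phi\big(q(\pi_{k-1})\otimes(W\oslash q(\pi_k))\big)
\propto W\oslash q(b_{y_k}).
\]
For $W\in\Sigma_k$, the left-hand side lies in $\Phi(U_k)$. Multiplying
entrywise by $q(b_{y_k})$ gives $W\in\Sigma(S,y_k)$.

Equality holds exactly when $\Sigma_k$ contains every generator
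$W=q(b_{y_k}\oslash b_y)$ with $y\in S$. For such a generator,
\[
W\oslash q(\pi_k)\propto q\big(\ones\oslash T(\pi_{k-1},y)\big),
\]
so this condition is \eqref{eq:ready}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Suppose that all the spaces equal $\mathcal{A}$. Fix $a\in S$ and put
$d_y=b_a\oslash b_y$, so that $\mathcal{A}$ is spanned by the matrices
$q(d_y)$. For each $y\in S$,
\[
\mathcal{A}\odot q(d_y)=\Sigma(S,y)\odot q(d_y)=\Sigma(S,a)=\mathcal{A}.
\]
Thus $\mathcal{A}$ is closed under entrywise products. It also contains
$q(d_a)=\ones\ones^T$, so it consists of all entrywise polynomials in the
$q(d_y)$. By polynomial interpolation, its dimension is the number of distinct
tuples $([d_y]_i[d_y]_j)_{y\in S}$ as $i$ and $j$ vary. Taking logarithms
gives
\[
\dim\mathcal{A}=|\mathcal{H}+\mathcal{H}|,\qquad
\mathcal{H}=\{(\log[d_y]_i)_{y\in S}:1\le i\le X\}.
\]
The matrix with columns $b_y\oslash b_a$, $y\in S$, has rank $|S|$, so it has
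at least $|S|$ distinct rows. Hence $p=|\mathcal{H}|\ge|S|$. Order
$\mathcal{H}$ lexicographically as $z_1<\dots<z_p$. Then
\[
z_1+z_1<\dots<z_1+z_p<z_2+z_p<\dots<z_p+z_p
\]
are $2p-1$ distinct sums. So $|S|\ge\dim\mathcal{A}\ge2|S|-1$, which is
impossible for $|S|\ge2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:algebraic}}

This proof and the next use a standard counting bound.

\begin{lemma}
\label{lem:count}
Suppose that certain times are flagged, and that $y_1,\dots,y_{k-1}$ determine
whether $k$ is flagged. Suppose that $y_1,\dots,y_k$ determine whether a
flagged time $k$ is a success, and that it is one with conditional probability
at least $\beta$. The probability that there are at least $m$ flagged times,
with at most $K$ successes among the first $m$, is at most $e^{K-\beta m/2}$.
\end{lemma}

\begin{proof}
Let $a_k$ and $a_k'$ count the flagged times and the successes up to time $k$.
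Then $2^{-a_k'}(1-\beta/2)^{-a_k}$ is a nonnegative supermartingale that
starts at $1$. On the event in question it reaches at least
$e^{\beta m/2-K}$. Apply the maximal inequality.
\end{proof}

Build a tree whose nodes are sets of symbols. The root is $\{1,\dots,Y\}$.
The children of a node $S$ with $|S|\ge2$ are the classes of $S$ on which
$\Sigma(S,\cdot)$ is constant. By Lemma~\ref{lem:split} there are at least two
of them. So the leaves are singletons, and there are fewer than $2Y$ nodes.

For the infinite trajectory, make the following definitions from the root
downwards. Every time is \emph{eligible} for the root. For a node $S$, let
\[
\Tc(S)=\{k:\ k\text{ is eligible for }S,\ y_k\in S\}.
\]
A time $k$ that is eligible for $S$ is \emph{ready} for $S$ if
\eqref{eq:ready} holds with $U_k=\spn\{t_l:l\in\Tc(S),\ l<k\}$. A time is
eligible for the children of $S$ if it is ready for $S$. Finally, call $k$
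\emph{exceptional} if it is eligible but not ready for some node. Whether $k$
is eligible, ready or exceptional is determined by $y_1,\dots,y_{k-1}$. A time
that is not exceptional is ready for every node.

At an exceptional time $k$, some node $S$ and some $y\in S$ violate
\eqref{eq:ready}. If $y_k=y$, then $k\in\Tc(S)$ and $t_k\notin U_k$. So with
conditional probability at least $\beta$, the sum
\[
\sum_S\dim\spn\{t_l:l\in\Tc(S),\ l\le k\}
\]
increases at time $k$. This sum never exceeds $2YX^4$. By
Lemma~\ref{lem:count}, there are fewer than $m$ exceptional times, except with
probability $\delta/2$.

Next, apply Lemma~\ref{lem:count} with $K=0$ to the times that are not
exceptional. Every symbol occurs among the first $m$ of them, except with
probability $Ye^{-\beta m/2}\le\delta/2$. Since $N\ge2m$, outside these two
events every symbol occurs at a non-exceptional time $k\le N$.

Now consider the call of \textsc{Split} on $\Tc(S)\cap\{1,\dots,N\}$. This set
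contains a ready time for each $y\in S$. By Lemma~\ref{lem:signature}, the
call keeps exactly the ready times, and their signatures are $\Sigma(S,y_k)$.
If $|S|\ge2$, its groups are the sets $\Tc(S')\cap\{1,\dots,N\}$ for the
children $S'$ of $S$, and there are at least two. If $|S|=1$, it outputs one
cluster.

By induction, the recursion follows the tree. It outputs one cluster for each
symbol and discards only exceptional times. These times form the set $E$ in
\eqref{eq:faults}. \qed

\section{Proof of Theorem~\ref{thm:minimax}}

Fix $i<X$ and omit it from the notation. Let $p$ and $p'$ be columns $i$ and
$X$ of $P$. Let $\lambda^-$ and $\lambda^+$ be the smallest and the largest
value of $\lambda(y)$, and put $\omega=\lambda^+-\lambda^-$. By
\eqref{eq:filter},
\[
\log\frac{[\pi_k]_i}{[\pi_k]_X}
=\lambda(y_k)+\log\frac{p^T\pi_{k-1}}{p'^T\pi_{k-1}}.
\]

\emph{Step 1. One-sided bounds.} Feasible vectors $u,v$ in \eqref{eq:minimax}
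are nonzero elements of $\mathcal{C}$, so they are positive. For positive
$u,v$, define the error function
\[
g(\pi)=\lambda^-+\log\frac{p^T\pi}{u^T\pi}-\log\frac{p'^T\pi}{v^T\pi}.
\]
By \eqref{eq:noise} and \eqref{eq:residual},
\begin{equation}
\big|s_k-(\lambda(y_k)-\lambda^-)-g(\pi_{k-1})\big|\le4\eta.
\label{eq:decompose}
\end{equation}
The choice $v=p'/(\ones^Tp')$, with $u$ a suitable multiple of $p$, gives
$g\equiv4\eta$ and hence $0\le s_k\le\omega+8\eta$. The computed solution
therefore has $0\le s_k\le\omega+9\eta$ for all $k\le N$. By
\eqref{eq:decompose}, its error function satisfies
\begin{equation}
\begin{aligned}
\lambda(y_k)=\lambda^+&\ \Longrightarrow\ g(\pi_{k-1})\le13\eta,\\
\lambda(y_k)=\lambda^-&\ \Longrightarrow\ g(\pi_{k-1})\ge-4\eta.
\end{aligned}
\label{eq:onesided}
\end{equation}

\emph{Step 2. Discretization.} The function $g$ depends on the whole
trajectory, so we approximate it within a fixed finite family. Divide $u$ and
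$v$ by their largest entries to write
\[
g(\pi)=t+\log\frac{p^T\pi}{\bar u^T\pi}-\log\frac{p'^T\pi}{\bar v^T\pi},
\qquad\bar u,\bar v\in[\epsilon,1]^X.
\]
With $\ell=\log(1/\epsilon)$, we have $|g-t|\le2\ell$ on the simplex. Clip $t$
to $[-2\ell-1,2\ell+1]$, and call the resulting function $g'$. Either $g'=g$,
or both are at least $1$ everywhere, or both are at most $-1$ everywhere.

Now round the clipped $t$, and the logarithms of the entries of $\bar u$ and
$\bar v$, to the nearest multiples of $\eta$. This gives a function $\hat g$
with $|\hat g-g'|\le2\eta$. It belongs to a nonrandom family $\mathcal{G}$ of
at most $(C\ell/\gamma)^{2X+1}\le e^{CXh}$ functions. Since $17\eta<1$, at
every point of the simplex we have
\begin{equation}
\begin{aligned}
\hat g>15\eta&\ \Longrightarrow\ g>13\eta,\\
\hat g<-15\eta&\ \Longrightarrow\ g<-13\eta,\\
|\hat g|\le15\eta&\ \Longrightarrow\ |g|\le17\eta.
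\end{aligned}
\label{eq:rounding}
\end{equation}

\emph{Step 3. Counting.} Let
$m_0=\lceil2\beta^{-1}\log(2X|\mathcal{G}|/\delta)\rceil$. For a fixed
$\hat g\in\mathcal{G}$, flag $k$ if $\hat g(\pi_{k-1})>15\eta$, and call it a
success if $\lambda(y_k)=\lambda^+$. Apply Lemma~\ref{lem:count} with $K=0$.
Do the same for $\hat g(\pi_{k-1})<-15\eta$ and $\lambda^-$. By a union bound
over $\hat g$, the two signs and $i$, with probability at least $1-\delta$
none of these sequences of flagged times begins with $m_0$ failures. This
event depends neither on $N$ nor on the perturbations.

For the function $\hat g$ obtained from the computed solution,
\eqref{eq:onesided} and \eqref{eq:rounding} show that no flagged time $k\le N$
is a success. Hence $|\hat g(\pi_{k-1})|>15\eta$ for fewer than $2m_0$ times
$k\le N$. Let $E$ be the union of these sets of times over $i$. Then
$|E|\le C\beta^{-1}X(Xh+\log(1/\delta))$.

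For $k\notin E$ and every $i$, \eqref{eq:decompose} and \eqref{eq:rounding}
give
\[
\big|s_k^i-(\lambda_i(y_k)-\lambda_i^-)\big|\le21\eta.
\]
So for $k,l\notin E$, the number $\max_i|s_k^i-s_l^i|$ is at most $0.42\gamma$
if $y_k=y_l$. By \eqref{eq:sep}, it is at least $0.58\gamma$ otherwise. This
proves \eqref{eq:faults}. It also shows that the residuals need only be
evaluated to accuracy $\eta$. \qed

\section{Proof of Theorem~\ref{thm:main}}

Apply Theorem~\ref{thm:algebraic} or Theorem~\ref{thm:minimax} with $\delta/3$
in place of $\delta$. Let $m$ be the resulting bound on the number of faults,
and let $J=\lfloor N/(D+1)\rfloor$. Note that $Y\le1/\beta$. For a
sufficiently large $C$, the corresponding bound \eqref{eq:N1} or \eqref{eq:N2}
gives
\[
J\ge\max\{4m,\ 32\log(3/\delta)\},\qquad Ye^{-\beta N}\le\delta/3.
\]
Each of the following events then fails with probability at most $\delta/3$.
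\begin{itemize}
\item The relation $\sim$ has at most $m\le J/4$ faults.
\item Every symbol occurs among $y_1,\dots,y_N$.
\item Fewer than $J/4$ blocks are not exciting. By Lemma~\ref{lem:block} and
the Azuma--Hoeffding inequality, this fails with probability at most
$e^{-J/32}$.
\end{itemize}
Suppose that all three hold. Then more than half of the blocks are exciting
and disjoint from $E$. In particular, the posteriors span $\Rc$, so line~2 is
correct.

In such a block, line~4 selects exactly the times with symbol $a=y_{k_0}$. By
Lemma~\ref{lem:block}, $G=\alpha M_a$ on $\Rc$ for some $\alpha>0$. Hence, for
every $k\le N$, including those in $E$,
\[
\pi_k\oslash(G\pi_{k-1})\propto b_{y_k}\oslash b_a.
\]
No two columns of $B$ are parallel, so the proposed partition is the true one.
If $\Rc=\Rb^X$, then $G^T=\alpha P\diag(b_a)$. Since $P^{-1}\ones=\ones$, we
have $G^{-T}\ones=\alpha^{-1}(\ones\oslash b_a)$, and therefore
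$G^T\diag(G^{-T}\ones)=P$. The most frequent proposal is thus correct.

In the last line, $\pi_k\oslash(P^T\pi_{k-1})\propto b_{y_k}$. Up to the order
of the columns, $\bar B=B\diag(w)$ for some $w>0$. Then
$\bar B(\ones\oslash w)=\ones$. Under full column rank, this gives
$\bar B^\dagger\ones=\ones\oslash w$, and $B$ is recovered.

It remains to bound the running time. \textsc{Split} makes fewer than $2N$
calls, because every call that recurses passes at least two disjoint nonempty
subsets to its children. Each call solves at most $N$ linear systems of size
polynomial in $X$ and $N$, formed directly from the data, and compares their
solution spaces. The minimax fit solves a number of linear programs that is
polynomial in the input length. The remaining steps are linear algebra.
Gaussian elimination and linear programming both take polynomial time on
rational input. \qed

\section{Proof of Proposition~\ref{prop:lower}}

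For $\pi\in\Rb^X$, define $\pi^\pm\in\Rb^{2r}$ by
$[\pi^\pm]_i=[\pi]_{(i,1)}\pm[\pi]_{(i,-1)}$. From \eqref{eq:example},
\[
(P^T\pi)^+=Q^T\pi^+,\qquad[(P^T\pi)^-]_i=cZ_i[\pi^-]_i.
\]
So $P$ is invertible. It is stochastic, and it is positive for small $c$. The
matrix $B$ is a Vandermonde matrix with rescaled rows and $2r\ge4$ distinct
nodes, so it has full column rank.

The subspace $\Rc$ is invariant under $M_1M_0^{-1}$, which multiplies
coordinate $(i,\sigma)$ by $i$. It is therefore invariant under the projection
onto each pair of coordinates $(i,\pm1)$. It contains $\pi_0$. Being closed,
it also contains the Perron vector of $M_0$, which is positive and, by
uniqueness, symmetric in $\sigma$. Projecting these two vectors gives
multiples of $e_{(i,1)}$ and of $e_{(i,1)}+e_{(i,-1)}$. Hence $\Rc=\Rb^X$.

We have $[(M_y\pi)^-]_i=c\,i^y[\pi^-]_i$. So $\pi_k^-\propto(i^{S_k})_i$,
where $S_k=y_1+\dots+y_k$. The $2r-1$ vectors $(i^s)_i$ with $|s|<r$ do not
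span $\Rb^{2r}$. There is thus a fixed $f\ne0$ such that $f^T\pi_k=0$ whenever
$|S_k|<r$. Define $\tilde P$ by \eqref{eq:perturb} with this $f$. For small
$t\ne0$, the second filter has all the stated properties, because
$\Rc=\Rb^X$ is an open condition.

Drive both filters with the same observations. Their posteriors agree up to
time $N$ unless $\max_{k\le N}|S_k|\ge r$. By Kolmogorov's inequality, this
event has probability at most $2\beta N/r^2\le1/4$. On its complement, the
estimator receives identical data from the two filters and is wrong for at
least one of them. Its two error probabilities therefore sum to at least
$3/4$. \qed

\end{document}
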